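# The Price of Positivity: Sharp Condition Numbers for Local Coercive Formulations of the Helmholtz Equation in a Box

Claude

*Autonomous unpublished manuscript*

**Abstract.** The WaveHoltz iteration replaces the indefinite Helmholtz equation by a positive definite one. In a closed $d$-dimensional cavity the new condition number is expected to grow like $\omega^{2d}$, the square of the inverse relative distance to resonance. We determine how much of this loss is necessary. Consider the constant coefficient Dirichlet or Neumann problem in any rectangle, or in almost any box of dimension $d\ge3$, at frequencies outside a set of density zero. Multiply the equation by an arbitrary operator that acts over at most $K$ wavelengths, $1\le K\le\omega^{1/3}$, and makes it bounded and coercive in $L^2$. We prove that the smallest possible condition number is $\omega^{2d}/K^{d+1}$, up to a factor $\omega^\eta$ with $\eta>0$ arbitrary. For time filters over $K$ periods it is $\omega^{2d}/K^2$, in the same sense. In this setting the one-period WaveHoltz operator therefore has the best exponent among all formulations of bounded radius, while long time filters lose a factor $K^{d-1}$.

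## 1. Introduction

Positive definite problems are attractive to iterative solvers. A damped fixed point iteration always converges on them, and Krylov methods come with error bounds. The Helmholtz equation
$$\Delta u+\omega^2u=f \tag{1.1}$$
is indefinite at high frequency, and much work has gone into rewriting it so that it becomes definite. Examples are the normal equations [4] and the controllability method [7].

The WaveHoltz iteration of Appelö, Garcia and Runborg [2] does this by filtering the solution of the wave equation over one period. Under Dirichlet or Neumann conditions the resulting operator is self-adjoint and positive. Its condition number is of order $\delta^{-2}$, where $\delta$ is the relative distance from $\omega$ to the nearest resonance, and the iteration contracts by a factor $1-O(\delta^2)$. Weyl's law suggests $\delta\sim\omega^{-d}$, and hence a condition number $\omega^{2d}$. The remedies proposed in [2] include tuned filters, longer filters and preconditioning.

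Later work has treated damping and impedance conditions [9], general semi-discretizations [13] and implicit time stepping [1]. A related time-domain preconditioner was analyzed by Stolk [15]. For closed cavities the growth $\omega^{2d}$ has remained, and it motivates the recent study of eigenvector deflation by Appelö, Henshaw and Peng [3]. These papers analyze particular methods. We know of no lower bound that applies to every local way of making the cavity problem definite.

It is not clear in advance that such a bound should hold. For the impedance problem in a star-shaped domain, Moiola and Spence [12] found a local coercive formulation whose continuity and coercivity constants have ratio $O(\omega)$ in a weighted Sobolev norm. The corresponding ratio for least squares is of order $\omega^2$; see [8, Section 2.3]. So positivity does not always square the condition number.

We show that it does in a closed box. We allow any multiplier whose output at a point depends only on the input within $K$ wavelengths. It may be complex and nonsymmetric, it may vary on the scale of a wavelength, and it may be designed for a single frequency with full knowledge of the eigenmodes. For every rectangle, for almost every box in higher dimension, and for most frequencies, we find the optimal condition number up to a factor $\omega^\eta$ when $K\le\omega^{1/3}$. Boxes have fast direct solvers. They matter here because they are standard test cases, also in [2], and because a general method has to work on them.

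The main difficulty is that the multiplier need not commute with the Laplacian, so there is no transfer function to study. In its place we use an explicit local linear relation between finitely many standing waves. The other tools are classical. They are Rellich's identity, Bernstein's inequality, and second moment estimates for lattice points in thin shells, in the tradition of [5, 10, 14]. We prove the versions of the lattice point estimates that we need.

Section 2 states the result. Section 3 bounds the quadratic form at a single mode. Section 4 shows that this bound applies at typical frequencies and constructs formulations that attain it. Section 5 lists what is left open. Three technical lemmas are proved in the appendices.

## 2. Local Coercive Formulations and Their Condition Numbers

Let $\Omega=\prod_{i=1}^d(0,\ell_i)$ with $d\ge2$. Let $L=-\Delta$, with either Dirichlet or Neumann conditions on the whole boundary. We assume that $\omega^2$ is not an eigenvalue and write (1.1) as
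$$Hu=g,\qquad H=\omega^{-2}L-I,\qquad g=-\omega^{-2}f .$$

A bounded operator $M$ on the complex space $L^2(\Omega)$ has *range* $R$ if $1_EM1_F=0$ whenever $\operatorname{dist}(E,F)>R$. A *formulation of radius $K$* is an equation
$$\boxed{Au=Mg,\qquad A=MH,}$$
where $M$ has range $2\pi K/\omega$ and $A$ extends from $D(L)$ to a bounded operator on $L^2(\Omega)$. Put
$$q(v)=\operatorname{Re}\langle Av,v\rangle,\qquad \gamma_j(A)=\inf_{\dim \mathcal V=j}\ \max_{0\ne v\in \mathcal V}\frac{q(v)}{\|v\|^2}.$$
The formulation is *coercive* if $\gamma_1(A)>0$. Its condition number is then $\|A\|/\gamma_1(A)$, which is the usual one when $A$ is self-adjoint. We denote by $\kappa(\omega,K)$ the infimum of the condition number over all coercive formulations of radius $K$.

A *time filter over $K$ periods* is an operator
$$A=I-\beta(\sqrt L),\qquad \beta(\lambda)=\int_{[0,\,2\pi K/\omega]}\cos(\lambda t)\,d\mu(t),\qquad \beta(\omega)=1,$$
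where $\mu$ is a finite real measure. The standard and the tunable filters of [2] have this form. We have
$$\frac{1-\beta(\lambda)}{\lambda^2-\omega^2}=\int\!\!\int_0^t\frac{\sin\omega(t-s)}{\omega}\cos(\lambda s)\,ds\,d\mu(t),$$
and $\cos(s\sqrt L)$ has range $s$. Hence a time filter over $K$ periods is a formulation of radius $K$. We denote by $\kappa_{\rm filt}(\omega,K)$ the infimum of the condition number over the coercive ones.

A set $\mathcal E\subset(0,\infty)$ has *density zero* if $|\mathcal E\cap(0,X)|=o(X)$.

**Theorem 2.1.** *The following holds for all side lengths if $d=2$, and for Lebesgue almost all side lengths if $d\ge3$. For each $\eta>0$ there is a set $\mathcal E$ of density zero such that, for all $\omega\notin\mathcal E$ and $1\le K\le\omega^{1/3}$:*

*(a) We have*
$$\frac{\omega^{2d-\eta}}{K^{d+1}}\le\kappa(\omega,K)\le\frac{\omega^{2d+\eta}}{K^{d+1}},$$
*and the upper bound is achieved by a self-adjoint $A$.*

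*(b) We have*
$$\frac{\omega^{2d-\eta}}{K^{2}}\le\kappa_{\rm filt}(\omega,K)\le\frac{\omega^{2d+\eta}}{K^{2}}.$$

*(c) Every coercive formulation of radius $K$ satisfies*
$$\gamma_j(A)\le \omega^{\eta-2d}K^2\,j\,(j+K^{d-1})\,\|A\|,\qquad 1\le j\le\omega^{d-1}.$$

The proof also gives $\omega^{-d-\eta}\le\delta\le\omega^{-d+\eta}$ at these frequencies. For bounded $K$, part (a) thus says that the exponent in the condition number $\delta^{-2}$ cannot be lowered. The same is true of the contraction factor.

**Corollary 2.2.** *In the setting of Theorem 2.1, let $A=MH$ be any formulation of radius $K$. The error operator of the iteration $v^{n+1}=v^n+M(g-Hv^n)$ satisfies*
$$\|I-A\|\ge1-2K^{d+1}\omega^{\eta-2d}.$$

*Proof.* If $\|I-A\|<1$, then $\|A\|\le2$ and $\gamma_1(A)\ge1-\|I-A\|$. Now apply (a). ∎

**Remark 1.** Part (c) shows that the poor conditioning does not come from a few outliers. On any subspace of codimension $j-1$ the coercivity constant is at most $\gamma_j(A)$.

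**Remark 2.** The lower bound is the same in the weighted Sobolev norms $\|(I+L/\omega^2)^{s/2}v\|$, for fixed $s>0$. Let $\mathfrak a$ be a bounded coercive form in this norm. Suppose that $\mathfrak a(u,v)=0$ whenever the supports of $Hu$ and $v$ are more than $K-1$ wavelengths apart.

Convolve $(1+\lambda^2)^{-s/2}$ with a nonzero, nonnegative, even Schwartz function whose Fourier transform is supported in $[-1,1]$. The result $t(\lambda)$ is comparable to $(1+\lambda^2)^{-s/2}$. The operator $\mathcal T=t(\sqrt L/\omega)$ has range $1/\omega$ and commutes with $H$. So $\langle Au,v\rangle=\mathfrak a(\mathcal Tu,\mathcal Tv)$ defines a formulation of radius $K$ with a comparable condition number.

## 3. Analysis of a Single Mode

From now on we fix $0<\eta<1/(100d)$ and an integer $p\ge(d+1)/\eta$, and we take $\omega$ large. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $d$, $\eta$ and the side lengths. They do not depend on $\omega$, $K$ or $M$.

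We rescale $x$ by $\omega$ and normalize the measure of the box to one. Then $H=-\Delta-1$, and $M$ has range $2\pi K$. Let $\mathsf s=\sin$ in the Dirichlet case and $\mathsf s=\cos$ in the Neumann case. For $\xi=(\xi',\xi_d)\in\mathbb R^d$ put
$$h(\xi)=|\xi|^2-1,\qquad e_\xi(x)=e^{i\xi\cdot x},\qquad \phi_\xi(x)=\prod_{i=1}^d\mathsf s(\xi_ix_i).$$

The eigenfunctions are the $\phi_\xi$ with $\xi$ in the set
$$\Lambda=\{(\pi n_i/(\omega\ell_i))_{i=1}^d\}.$$
Here the integers $n_i$ are positive for Dirichlet conditions and nonnegative for Neumann conditions. For arbitrary integers $n_i$ we still have $\phi_\xi\in D(L)$ and $H\phi_\xi=h(\xi)\phi_\xi$. For $\sigma\in\{\pm1\}^d$ write $\sigma\xi=(\sigma_i\xi_i)_i$. Then
$$\phi_\xi=\sum_\sigma c_\sigma e_{\sigma\xi},\qquad |c_\sigma|=2^{-d}, \tag{3.1}$$
with $c_\sigma$ independent of $\xi$.

In this section $A$ is coercive, $\|A\|=1$ and $1\le K\le2\omega^{1/3}$. We set
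$$B=M^*,\qquad \rho=\omega^{-\eta}/K .$$
The operator $B$ has range $2\pi K$. So does $A$, as is seen by approximating with functions in $C_c^\infty$.

The argument starts from the identity
$$0\le q(\phi_\xi)=h(\xi)\operatorname{Re}\langle B\phi_\xi,\phi_\xi\rangle,\qquad\xi\in\Lambda. \tag{3.2}$$
The last factor changes sign across the unit sphere. If it varied slowly with $\xi$, it would be small near the sphere, and $q(\phi_\xi)$ would be a product of two small numbers. Locality alone does not give slow variation. For example, multiplication by $\cos(2\xi_1x_1)$ has a diagonal entry of order one at $\phi_\xi$, and entry zero at every mode with a different first component. We have to use positivity off the diagonal as well.

### 3.1. Consequences of Locality

**Lemma 3.1.** *We have $\|B\|\lesssim K$. The $L^2$-valued functions $\hat A(\xi)=e_{-\xi}Ae_\xi$ and $\hat B(\xi)=e_{-\xi}Be_\xi$ satisfy*
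$$\|\partial^\alpha\hat A(\xi)\|\le C_\alpha K^{|\alpha|},\qquad\|\partial^\alpha\hat B(\xi)\|\le C_\alpha K^{1+|\alpha|},\qquad \xi\in\mathbb R^d .$$

*Proof.* For $u\in D(L)$ we have $\langle Hu,Bw\rangle=\langle Au,w\rangle$. Hence $v=Bw$ lies in $D(L)$ and $Hv=A^*w$.

Suppose that $w$ is supported in a cube of side $K$. The support of $v$ then has diameter $O(K)$, so it does not meet two opposite faces. Reflect $v$, oddly or evenly, in the faces that it meets. This gives a function in $H^2(\mathbb R^d)$ supported in a ball of radius $O(K)$ about some point $x_0$. Rellich's identity
$$\|\nabla v\|^2+\|v\|^2=2\operatorname{Re}\Big\langle Hv,\ (x-x_0)\cdot\nabla v+\tfrac{d-1}2v\Big\rangle$$
gives $\|v\|\lesssim K\|Hv\|\lesssim K\|w\|$. For general $w$, partition the box into cubes of side $K$. The images of the pieces have supports with bounded overlap, so $\|B\|\lesssim K$.

Let $Q$ be one of these cubes, $x_Q$ its center and $Q^*$ its $7K$-neighborhood. Then
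$$1_Q\hat B(\xi)=1_Q\,e^{-i\xi\cdot(x-x_Q)}B\big(1_{Q^*}e^{i\xi\cdot(x-x_Q)}\big).$$
Each derivative in $\xi$ produces a factor $O(K)$. Squaring and summing over $Q$ proves the bound for $\hat B$. The proof for $\hat A$ is the same. ∎

**Lemma 3.2.** *For all $\xi,\zeta\in\mathbb R^d$,*
$$|\langle(A-h(\xi)M)e_\xi,e_\zeta\rangle|\lesssim K^{-2}(1+K|h(\xi)|), \tag{3.3}$$
$$q(e_\xi)^{1/2}\lesssim K^{-1}+K|h(\xi)|. \tag{3.4}$$

*Proof.* Take a smooth cutoff $\chi$, compactly supported in the box and equal to one at distance $K$ or more from the boundary. Then
$$(A-h(\xi)M)e_\xi=A\big((1-\chi)e_\xi\big)+M\big(H(\chi e_\xi)-h(\xi)e_\xi\big).$$
This function is supported in a boundary layer of width $O(K)$. By locality, both plane waves in (3.3) can therefore be restricted to such a layer. The layer has measure $O(K/\omega)=O(K^{-2})$, and $\|A-h(\xi)M\|\lesssim1+K|h(\xi)|$. This proves (3.3).

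The function $F(\xi)=q(e_\xi)=\operatorname{Re}\langle\hat A(\xi),1\rangle$ is positive on $\mathbb R^d$ and has Hessian $O(K^2)$. Taylor's formula gives the standard consequence $|\nabla F|^2\lesssim K^2F$. Thus $\sqrt F$ has Lipschitz constant $O(K)$. On the unit sphere $F\lesssim K^{-2}$ by (3.3). Since $\big||\xi|-1\big|\le|h(\xi)|$, we obtain (3.4). ∎

Because $q\ge0$, its square root is a seminorm, and
$$|\langle(A+A^*)u,v\rangle|\le2\,q(u)^{1/2}q(v)^{1/2}. \tag{3.5}$$
The next estimate is needed only because $A$ may be nonsymmetric. Its proof is in Appendix A.

**Lemma 3.3.** *If $|h(\xi)|\le\omega^{-3/4}$ and $|h(\nu)|\gtrsim\rho^2$, then*
$$|\langle Be_\nu,e_\xi\rangle|\lesssim\omega^{4\eta}K^2|h(\nu)|.$$

By (3.1), both (3.4) and Lemma 3.3 remain true with $\phi$ in place of $e$.

We will also use the following elementary fact.

**(P)** *Fix a ball in a Euclidean space and an integer $m$. There is $c>0$ such that, for any $m$ real polynomials of degree at most two, there is a sub-ball of radius $c$ on which the modulus of each polynomial is at least $c$ times the modulus of its largest coefficient.*

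To see this, normalize each largest coefficient to have modulus one. By compactness, the maximum modulus of the product on the concentric ball of half the radius is bounded below. The factors and their gradients are bounded above, and the claim follows.

### 3.2. A Local Relation Between Standing Waves

For $\tau\in\mathbb R^{d-1}$ let $V(\tau)=(\tau^\alpha)_{|\alpha|<p}\in\mathbb R^D$. Fix points $z_1,\dots,z_D$ in the unit ball such that any $D$ of the vectors $V(0),V(z_1),\dots,V(z_D)$ are independent. This holds for generic points.

Put $n_*=(2^d+1)D$ and split $\{1,\dots,n_*\}$ into $2^d+1$ groups of size $D$. We call $(\tau_1,\dots,\tau_{n_*})$ *admissible* if the points of each group lie within $r_0$ of $z_1,\dots,z_D$, respectively. Set $\tau_0=0$ and $w_0=1$. Define the remaining weights by
$$V(\tau_0)+\sum_{j\in\mathcal G}w_jV(\tau_j)=0\qquad\text{for each group }\mathcal G. \tag{3.6}$$
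We fix $r_0<1$ so small that, on admissible configurations, $|\det(V(\tau_j))_{j\in\mathcal G}|\asymp1$, $|w_j|\asymp1$, and the sign of each $w_j$ is constant.

Introduce independent phases $\theta=(\theta_0,\dots,\theta_{n_*})$ with $\theta_j\in\mathbb R^d$, and let $\Phi(\theta_j)=\prod_i\mathsf s(\theta_{j,i})$. An integer matrix $N=(N_{m,i})$, with rows $0\le m\le n_*$ and columns $1\le i\le d$, is called *mixed* if:

- one row has only odd entries;
- all other rows have only even entries;
- at least two rows are nonzero.

**Lemma 3.4.** *Fix an admissible configuration and a group $\mathcal G$, and let $J=\{0\}\cup\mathcal G$. There are real trigonometric polynomials $G_0(\theta),\dots,G_{n_*}(\theta)$, with bounded degrees and coefficients, and a number $c_*\asymp1$ with the following properties.*

1. *For all $\sigma\in\{\pm1\}^d$ and $|\alpha|<p$, we have $\sum_jG_j(\theta)\,e^{i\sigma\cdot\theta_j}\tau_j^\alpha=0$.*
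2. *The difference $G_j-1_{j\in J}\,c_*w_j\Phi(\theta_j)$ contains only exponentials $e^{iN\cdot\theta}$ with $N$ mixed.*
3. *For each $i$, $G_j$ has the parity of $\mathsf s$ under the simultaneous sign change of $\theta_{0,i},\dots,\theta_{n_*,i}$.*

*Proof.* Let $I$ be the union of the other $2^d$ groups. Define
$$U(\theta_j)=\bigotimes_{i=1}^d(\cos\theta_{j,i},\sin\theta_{j,i}),\qquad v_j=U(\theta_j)\otimes V(\tau_j),\qquad W=\det(v_m)_{m\in I}.$$
For $j\in J$ and $m\in I$, let $W_{jm}$ be this determinant with $v_m$ replaced by $v_j$. Set
$$G_j=w_j\Phi(\theta_j)W^2\quad(j\in J),\qquad G_m=-W\sum_{j\in J}w_j\Phi(\theta_j)W_{jm}\quad(m\in I).$$

Cramer's rule gives $Wv_j=\sum_mW_{jm}v_m$. Hence $\sum_jG_jv_j=0$, which is property 1.

The sign change in property 3 multiplies all the $v_j$ by the same diagonal matrix of signs. It therefore fixes $W^2$ and $WW_{jm}$, and property 3 follows.

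Adding $\pi$ to $\theta_{m,i}$ reverses the signs of $v_m$ and $\Phi(\theta_m)$. So it reverses the sign of $G_m$ and fixes every other $G_j$. Thus every frequency of $G_j$ is odd in row $j$ and even in the other rows. It follows that the terms that are not mixed add up to the average of $G_j$ over all phases other than $\theta_j$.

For $j\in J$ this average is $c_*w_j\Phi(\theta_j)$, where $c_*$ is the mean of $W^2$. For $m\in I$ it is zero. Indeed, $W_{jm}$ is a linear function of $v_j$ whose coefficients involve only the phases in $I$, and by (3.6)
$$\sum_{j\in J}w_j\operatorname{mean}\big(\Phi(\theta_j)v_j\big)=\operatorname{mean}(\Phi U)\otimes\sum_{j\in J}w_jV(\tau_j)=0.$$

It remains to bound $c_*$ from below. Choose the phases so that $U$ equals a different coordinate vector of $\mathbb R^{2^d}$ on each of the $2^d$ groups in $I$. The matrix $(v_m)$ is then block diagonal, and $|W|\asymp1$. Since $W$ has bounded degree, its maximum norm and its $L^2$ norm are comparable. Hence $c_*\asymp1$. ∎

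We will substitute $\theta_{m,i}=\xi_{m,i}x_i$, with all $\xi_m$ close to one point of the unit sphere. The next lemma keeps the mixed frequencies away from the sphere.

**Lemma 3.5.** *Let $\zeta$ be a unit vector with all components $\gtrsim1$, and put*
$$Z(t)=\big(\zeta'+t,\ \sqrt{1-|\zeta'+t|^2}\big).$$
*There is a ball of admissible configurations, of radius $\asymp1$, on which*
$$|h(\nu)|\gtrsim\rho^2,\qquad \nu_i=\sum_mN_{m,i}Z_i(\rho\tau_m),$$
*for all mixed $N$ within the degree bound of Lemma 3.4.*

*Proof.* Regard $h(\nu)$ as a function $F_N$ of the variables $t_m=\rho\tau_m$, $m\ge1$. We claim that its Taylor polynomial of degree two at the origin is not zero. Suppose that it is.

The column sums $S_i$ of $N$ are odd, and $0=F_N(0)=\sum_i(S_i^2-1)\zeta_i^2$. Hence $S_i=\pm1$. Changing the sign of a column does not change $F_N$, so we may assume that all $S_i=1$.

The derivative in $t_m$ vanishes only if the vector $(N_{m,i}\zeta_i)_i$ is normal to the sphere at $\zeta$. Hence $N_{m,i}=N_m$ is independent of $i$. This holds for $m\ge1$, and therefore also for $m=0$.

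Put $y_m=Z(t_m)-\zeta$. Since $2\zeta\cdot y_m=-|y_m|^2$, we get
$$F_N=\Big|\sum_{m\ge1}N_my_m\Big|^2-\sum_{m\ge1}N_m|y_m|^2.$$
The quadratic part vanishes only if $N_m^2=N_m$ and $N_mN_{m'}=0$ for all distinct $m,m'\ge1$. Together with $\sum_{m\ge0}N_m=1$, this leaves only one nonzero row. That contradicts the assumption that $N$ is mixed.

There are finitely many $N$, and $\zeta$ ranges over a compact set. So the largest Taylor coefficient is bounded below in modulus. As a function of $\tau$, $F_N$ is therefore a quadratic polynomial with a coefficient of modulus $\gtrsim\rho^2$, plus $O(\rho^3)$. Now apply (P). ∎

### 3.3. Modes with Neighbors on Both Sides of the Sphere

Let $\xi_0\in\Lambda$ have all components $\gtrsim1$, and let $|h(\xi_0)|\le\varepsilon$. We say that $\xi_0$ is *$\varepsilon$-surrounded* if, for every $t\in\mathbb R^{d-1}$ with $|t|\le2\rho$ and for each sign, there is $\xi\in\Lambda$ with
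$$|\xi'-\xi_0'-t|\le\rho\,\omega^{-\eta/2},\qquad0<\pm h(\xi)\le\varepsilon.$$

**Proposition 3.6.** *If $\omega^{-d}\le\varepsilon\le\omega^{-3/4}$ and $\xi_0$ is $\varepsilon$-surrounded, then*
$$q(\phi_{\xi_0})\lesssim\omega^{4\eta}K^2\varepsilon\,|h(\xi_0)|.$$

*Proof.* Apply Lemma 3.5 with $\zeta'=\xi_0'$. Since $\xi_0$ is surrounded, we can choose $\xi_1,\dots,\xi_{n_*}\in\Lambda$ so that:

- the configuration $\tau_j=(\xi_j'-\xi_0')/\rho$ lies in the ball given by that lemma;
- $|h(\xi_j)|\le\varepsilon$;
- $h(\xi_j)$ has the sign of $w_jh(\xi_0)$.

Then $\xi_j=Z(\rho\tau_j)+O(\varepsilon)$ for $0\le j\le n_*$. Write
$$\phi_j=\phi_{\xi_j},\qquad m_j=\operatorname{Re}\langle B\phi_j,\phi_j\rangle,\qquad m_*=\max_j|m_j|.$$
By (3.2), all the numbers $w_jm_j$ have the same sign.

Fix a group, and let $g_j(x)$ be $G_j$ evaluated at $\theta_{m,i}=\xi_{m,i}x_i$. By Lemma 3.1, Taylor expansion of $\tau\mapsto\hat B(\sigma Z(\rho\tau))$ gives
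$$\hat B(\sigma\xi_j)=\sum_{|\alpha|<p}b_{\sigma\alpha}\tau_j^\alpha+O_{L^2}\big(K^2\varepsilon+K(K\rho)^p\big),$$
with functions $b_{\sigma\alpha}\in L^2$ that do not depend on $j$. By the choice of $p$, the error is $O(K^2\varepsilon)$.

Now $B\phi_j=\sum_\sigma c_\sigma e_{\sigma\xi_j}\hat B(\sigma\xi_j)$. By property 1, the polynomial parts cancel pointwise in $\sum_jg_jB\phi_j$. Therefore
$$\sum_j\langle B\phi_j,g_j\rangle=O(K^2\varepsilon). \tag{3.7}$$

By property 2, $g_j-1_{j\in J}c_*w_j\phi_j$ is a sum of $O(1)$ plane waves $e_\nu$ with bounded coefficients. Their frequencies are $\nu_i=\sum_mN_{m,i}\xi_{m,i}$ with $N$ mixed. By property 3, the sum has the parity of $\mathsf s$ in each $x_i$. Projecting onto this parity rewrites it as a bounded combination of the functions $\phi_\nu$.

Each $\nu_i$ is an integer multiple of $\pi/(\omega\ell_i)$, so $H\phi_\nu=h(\nu)\phi_\nu$. Since $\varepsilon=o(\rho^2)$, Lemma 3.5 gives $|h(\nu)|\gtrsim\rho^2$. We have the identity
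$$h(\nu)\langle B\phi_j,\phi_\nu\rangle=\langle(A+A^*)\phi_j,\phi_\nu\rangle-h(\xi_j)\langle\phi_j,B\phi_\nu\rangle .$$
By (3.2), $q(\phi_j)\le\varepsilon m_*$. By (3.4), $q(\phi_\nu)^{1/2}\lesssim\omega^{2\eta}K|h(\nu)|$. Using (3.5) for the first term and Lemma 3.3 for the second, we find
$$|\langle B\phi_j,\phi_\nu\rangle|\lesssim\omega^{2\eta}K\sqrt{\varepsilon m_*}+\omega^{4\eta}K^2\varepsilon .$$

Insert this in (3.7) and take real parts. The terms $w_jm_j$ do not cancel each other, so
$$\sum_{j\in J}|m_j|\lesssim\omega^{2\eta}K\sqrt{\varepsilon m_*}+\omega^{4\eta}K^2\varepsilon .$$
The group was arbitrary, so the same bound holds for $m_*$. Hence $m_*\lesssim\omega^{4\eta}K^2\varepsilon$, and (3.2) completes the proof. ∎

## 4. Condition Numbers at Typical Frequencies

### 4.1. Distribution of the Nearly Resonant Modes

Write $k(n)=(\pi n_i/\ell_i)_i$ and $\lambda_n=|k(n)|$, so that $\Lambda=\{k(n)/\omega\}$. Let $\omega$ be uniformly distributed in $[X,2X]$. If $d=2$, the side lengths are fixed. If $d\ge3$, they are uniformly distributed in $[1/R_0,R_0]^d$, independently of $\omega$, and constants may depend on $R_0$. Fix $c_0>0$ so small that $|k'(n)|\le X/4$ whenever $n'\in[0,4c_0X]^{d-1}$.

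The following two lemmas are proved in Appendices B and C.

**Lemma 4.1.** *Let $Y\ge1$ and $E>0$. The expected number of pairs $n\ne\tilde n$ with*
$$\lambda_n,\lambda_{\tilde n}\le3X,\qquad|n-\tilde n|\le Y,\qquad|\lambda_n^2-\lambda_{\tilde n}^2|\le E$$
*is at most $X^{o(1)}(XY)^{d-1}(E+1_{d=2})$.*

**Lemma 4.2.** *There are constants $c>0$ and $C_0>1$ with the following property. Let $Q\subset[c_0X,4c_0X]^{d-1}$ be a cube of side $Y\ge X^{3/5}$. Let $b\le X^{1/5}$ and $\bar{\mathcal N}:=Y^{d-1}b\ge1$. Put*
$$\mathcal N_Q^\pm=\#\{n:\ n'\in Q,\ b\le\pm(\lambda_n-\omega)\le C_0b\},$$
$$\mathcal N_Q^0=\#\{n:\ n'\in Q,\ |\lambda_n-\omega|\le C_0b\}.$$
*Then, uniformly in $Q$ and $b$,*
$$\mathbb P(\mathcal N_Q^\pm<c\bar{\mathcal N})\le X^{o(1)}/\bar{\mathcal N},\qquad\mathbb E(\mathcal N_Q^0)^2\le X^{o(1)}\bar{\mathcal N}^2 .$$

**Proposition 4.3.** *Let $1\le K\le3X^{1/3}$ and $1\le j\le2(2X)^{d-1}$. With probability $1-O(X^{-\eta/2})$ the following hold.*

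*(i) All $\xi\in\Lambda$ satisfy $|h(\xi)|\ge X^{-d-\eta}$. For each sign, some $\xi\in\Lambda$ satisfies $0<\pm h(\xi)\lesssim X^{-d+\eta}$.*

*(ii) At least $2j$ points of $\Lambda$ satisfy $|h|\lesssim jX^{-d+\eta}$ and are $\varepsilon$-surrounded, with*
$$\varepsilon\asymp(j+K^{d-1})X^{-d+4d\eta}.$$

*(iii) Any two distinct points $\xi,\zeta\in\Lambda$ with $|\xi-\zeta|\le X^\eta/K$ satisfy*
$$|h(\xi)h(\zeta)|\ge t_1:=K^{d-1}X^{-2d-2d\eta}.$$

*Proof.* (i) There are $O(X^d)$ resonances below $3X$, and each excludes an interval of $\omega$ of length $O(X^{1-d-\eta})$. This gives the first claim. The second is Lemma 4.2 for the cube $Q_0=[2c_0X,3c_0X]^{d-1}$ and $b=X^{1-d+\eta}$.

(ii) Put $b_0=jX^{1-d+\eta}$. Call $n$ a *candidate* if $n'\in Q_0$ and $|\lambda_n-\omega|\le C_0b_0$. All components of $k(n)/\omega$ are then $\gtrsim1$. By Lemma 4.2 there are at least $3j$ candidates, except with probability $X^{-\eta+o(1)}$.

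Tile $[c_0X,4c_0X]^{d-1}$ by cubes of side $Y\asymp X^{1-2\eta}/K$. We apply Lemma 4.2 to the tiles with
$$b=(j+K^{d-1})X^{1-d+4d\eta}.$$
Then $b_0=o(b)$ and $\bar{\mathcal N}\gtrsim X^{(2d+2)\eta}$. Let $C$ be a large constant and take $\varepsilon=Cb/X$. Call two tiles *neighbors* if their distance is at most $CYX^\eta$, and note that $YX^\eta\asymp\rho\omega$. Each tile has $O(X^{(d-1)\eta})$ neighbors.

Call a candidate *bad* if it is not $\varepsilon$-surrounded. Suppose that $n$ is bad at the frequency $\omega$. Then, for some neighbor $Q$ of its tile and some sign, no index $\tilde n$ with $\tilde n'\in Q$ satisfies $0<\pm(\lambda_{\tilde n}-\omega)\le(C_0+1)b$. It follows that $\mathcal N_Q^\pm=0$ at every frequency within $b/4$ of $\lambda_n$.

Those frequencies fill a part of $[X,2X]$ of length $\gtrsim b$. On the other hand, $n$ is a candidate only on an interval of length $O(b_0)$. Summing over $n$ and using the Cauchy–Schwarz inequality, we get
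$$
\begin{aligned}
\mathbb E\,\#\{\text{bad }n\}&\lesssim\frac{b_0}b\sum_{\text{neighbors }Q',Q}\ \sum_\pm\mathbb E\big[\mathcal N^0_{Q'}1_{\{\mathcal N^\pm_Q=0\}}\big]\\
&\le\frac{b_0}b\Big(\frac XY\Big)^{d-1}X^{(d-1)\eta+o(1)}\bar{\mathcal N}^{1/2}\\
&=jX^{d\eta+o(1)}\bar{\mathcal N}^{-1/2}\le jX^{-\eta+o(1)}.
\end{aligned}
$$
By Markov's inequality at most $j$ candidates are bad, except with probability $X^{-\eta+o(1)}$.

(iii) Suppose that (i) holds and (iii) fails. After ordering the pair, we have $|h(\xi)|\le a$ and $|h(\zeta)|\le a'$ for dyadic numbers with
$$X^{-d-\eta}\le a\le a',\qquad aa'\lesssim t_1.$$
There are $O(\log^2X)$ choices of $(a,a')$, and $a'=o(1)$.

The two indices are counted in Lemma 4.1 with $Y\asymp X^{1+\eta}/K$ and $E\asymp a'X^2$. These conditions do not involve $\omega$. For given side lengths and a given index, the event $|h(\xi)|\le a$ has probability $O(a)$. The total probability for $(a,a')$ is thus at most
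$$X^{o(1)}\,a\,(X^{2+\eta}/K)^{d-1}(a'X^2+1_{d=2}).$$
This is at most $X^{-\eta+o(1)}$, because $aa'\lesssim t_1$ and $a\lesssim\sqrt{t_1}$. ∎

We can now define the exceptional set. Let $X$, $K$ and $j$ run over powers of two. Let $\pi_X$ be the proportion of $\omega\in[X,2X]$ for which Proposition 4.3 fails for some $K$ and $j$ in its range. Then $\mathbb E\,\pi_X\lesssim X^{-\eta/3}$, so $\sum_X\pi_X$ is finite almost surely.

Hence the failing frequencies have density zero for every rectangle, and for almost every box if $d\ge3$. We add a bounded interval to them and call the result $\mathcal E$. Letting $\eta\to0$ and $R_0\to\infty$ along sequences gives a single null set of side lengths.

By monotonicity it is enough to prove Theorem 2.1 when $K$ and $j$ are powers of two. We round them up for lower bounds, and we round $K$ down for upper bounds. We prove the theorem with $C\eta$ in place of $\eta$, which is equivalent.

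### 4.2. The Lower Bound for General Formulations

Normalize $\|A\|=1$. The value of $\varepsilon$ in Proposition 4.3(ii) lies between $\omega^{-d}$ and $\omega^{-3/4}$. Proposition 3.6 therefore gives $2j$ orthogonal functions, of norm $2^{-d/2}$, whose Rayleigh quotients are at most
$$y=C\omega^{(4d+5)\eta-2d}K^2j(j+K^{d-1}).$$
On their span, $q$ is represented by a positive matrix of order $2j$ with trace at most $2jy$. Its $j$th smallest eigenvalue is at most $2y$, so $\gamma_j(A)\le2y$. This proves (c). The case $j=1$ is the lower bound in (a).

### 4.3. Time Filters

In the rescaled variables, a time filter multiplies $\phi_\xi$ by $a(|\xi|)$. The function $a$ is even, $a(1)=0$, and $a$ is the Fourier transform of a finite measure on $[-2\pi K,2\pi K]$. Bernstein's inequality [6] states that such a function satisfies $\|a'\|_\infty\le2\pi K\|a\|_\infty$.

The points $\pm|\xi|$, $\xi\in\Lambda$, leave no gap longer than $C/\omega$ on the real line. Hence $\|a\|_\infty\le\|A\|+CK\omega^{-1}\|a\|_\infty$. It follows that $\|a\|_\infty\le2\|A\|$ and $\|a''\|_\infty\lesssim K^2\|A\|$.

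By Proposition 4.3(i), there are two values $\lambda_-<1<\lambda_+$ of $|\xi|$ with $\lambda_+-\lambda_-\lesssim X^{-d+\eta}$. Both $a(\lambda_-)$ and $a(\lambda_+)$ are positive, while $a(1)=0$. So $a'$ vanishes somewhere between them, and
$$\gamma_1(A)\le a(\lambda_+)\lesssim K^2X^{-2d+2\eta}\|A\|.$$

For the upper bound, let $\operatorname{sinc}s=\sin s/s$ and take
$$a_0(\lambda)=\big(1-\operatorname{sinc}^2(K(\lambda-1))\big)\big(1-\operatorname{sinc}^2(K(\lambda+1))\big).$$
This is a time filter of duration $4K\le2\pi K$, and
$$a_0(|\xi|)\asymp\min(1,K^2h(\xi)^2). \tag{4.1}$$
By Proposition 4.3(i), its condition number is $O(X^{2d+2\eta}K^{-2})$. This proves (b).

### 4.4. A Formulation That Attains the Bound

A time filter treats all directions alike. A multiplier of radius $K$ can distinguish about $K^{d-1}$ directions, and we use this freedom to raise the smallest eigenvalues one at a time. Put
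$$t=X^{-\eta}t_1,\qquad\mathcal D=\{\xi\in\Lambda:\ h(\xi)^2\le t\}.$$
By Proposition 4.3(iii), distinct points of $\mathcal D$ are more than $X^\eta/K$ apart.

Let $\chi\ge0$ be a radial Schwartz function with $\chi(0)=1$ and Fourier transform supported in the unit ball. Define
$$m(\zeta)=K^2t\sum_{\xi\in\mathcal D}\frac1{h(\xi)}\sum_\sigma\chi\big(K(\zeta-\sigma\xi)\big).$$
This is the Fourier transform of a smooth kernel that is even in each coordinate and supported in $|x|\le K$. Let $M_1v$ be the convolution of this kernel with the odd or even periodic extension of $v$. Then $M_1\phi_\zeta=m(\zeta)\phi_\zeta$. Moreover $M_1$ has range $K$, because a point of the box is never closer to a mirror image of another point than to that point itself.

Add $M_1$ to the multiplier of the filter $a_0$. The resulting operator $A$ is diagonal in the basis $\phi_\zeta$, with real eigenvalues
$$a(\zeta)=a_0(|\zeta|)+h(\zeta)m(\zeta),\qquad\zeta\in\Lambda .$$
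For $\zeta\in\Lambda$ and $\xi\in\mathcal D$ we have $|\zeta-\sigma\xi|\ge|\zeta-\xi|$. Hence, for every $r$,
$$|h(\zeta)|\,\chi(K(\zeta-\sigma\xi))\le C_r(1+K|\zeta-\xi|)^{-r}. \tag{4.2}$$

The sum over $\xi$ in $h(\zeta)m(\zeta)$ has three kinds of terms.

1. *Terms with $|\zeta-\xi|>X^\eta/K$.* By (4.2), Proposition 4.3(i) and $\#\mathcal D\lesssim X^d$, their total is $o(K^2t)$.

2. *Terms with $0<|\zeta-\xi|\le X^\eta/K$.* There are $O(1)$ of them, since $\mathcal D$ is separated. By Proposition 4.3(iii), each has modulus
$$\lesssim K^2t\,\frac{|h(\zeta)|}{|h(\xi)|}\le X^{-\eta}K^2h(\zeta)^2.$$
By (4.2), each is also $O(K^2tX^{d+\eta})=o(1)$. In view of (4.1), their total is $o(a_0(|\zeta|))$.

3. *The term $\xi=\zeta$.* It is present when $\zeta\in\mathcal D$, and it lies between $K^2t$ and $CK^2t$.

If $\zeta\notin\mathcal D$, then $a_0(|\zeta|)\gtrsim K^2t$ by (4.1). In all cases, therefore, $K^2t\lesssim a(\zeta)\lesssim1$. So $A$ is a self-adjoint coercive formulation of radius $K$, and its condition number is
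$$\lesssim\frac1{K^2t}=\frac{X^{2d+(2d+1)\eta}}{K^{d+1}}.$$
This is the upper bound in (a), and Theorem 2.1 is proved. ∎

## 5. Summary and Future Work

For rectangles and almost all boxes, at most frequencies, the best coercive formulation of radius $K\le\omega^{1/3}$ has condition number $\omega^{2d}/K^{d+1}$, up to an arbitrarily small power of $\omega$. For bounded $K$ the exponent $2d$ of WaveHoltz is therefore optimal. No choice of filter, and no additional local preconditioner that preserves coercivity, can lower it. For growing $K$, direction-dependent multipliers improve on every time filter by the factor $K^{d-1}$, and by no more.

The results concern condition numbers, small eigenvalues and contraction factors of the continuous problem. They are not lower bounds on Krylov iteration counts, which also depend on the clustering of eigenvalues. We have not analyzed the cost of applying the multiplier of Section 4.4.

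In the lower bound, the restriction $K\le\omega^{1/3}$ comes from the boundary layer in Lemma 3.2, and we do not know whether the law changes beyond it. It would also be of interest to treat discretized operators, and cavities whose eigenfunctions are not explicit. For the latter a replacement for Lemma 3.4 is needed.

## Appendix A. Proof of Lemma 3.3

If $|h(\nu)|\ge1/(2K)$, the claim follows from $\|B\|\lesssim K$. Otherwise put $y=\xi-\nu$ and
$$F(\zeta)=\langle Be_\zeta,e_{\zeta+y}\rangle=\langle\hat B(\zeta),e_y\rangle.$$
We must bound $F(\nu)$.

Let $|\zeta|=1$ and $P=|h(\zeta+y)|$. By (3.3), applied at $\zeta+y$,
$$P|F(\zeta)|\lesssim|\langle A^*e_\zeta,e_{\zeta+y}\rangle|+K^{-2}(1+KP).$$
Write $A^*=(A+A^*)-A$ and use (3.3)–(3.5). The first term on the right is then $O(K^{-2}+P)$. Hence
$$|F(\zeta)|\lesssim\omega^{2\eta}\qquad\text{if }|\zeta|=1\text{ and }|h(\zeta+y)|\gtrsim\rho^2. \tag{A.1}$$

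Let $\zeta_0=\nu/|\nu|$, so that $|\zeta_0-\nu|\le|h(\nu)|$. Choose a unit vector $\zeta_1\perp\zeta_0$ with $y=y_0\zeta_0+y_1\zeta_1$. For $|\tau|\le1$ put $\zeta(\tau)=\zeta_0\cos\rho\tau+\zeta_1\sin\rho\tau$. Then
$$h(\zeta(\tau)+y)=h(\zeta_0+y)+2y_1\rho\tau-y_0\rho^2\tau^2+O(|y|\rho^3).$$
Let $\Theta$ be the largest modulus of a coefficient of this quadratic. We have $\Theta\ge|y|\rho^2/2$, so the remainder is $O(\rho\Theta)$.

We claim that $\Theta\gtrsim\rho^2$. This is clear if $|y|\ge1/4$. If $|y|<1/4$, then
$$|h(\zeta_0+y)|=|h(\xi)-h(\nu)+2(\zeta_0-\nu)\cdot y|\ge\tfrac12|h(\nu)|-\omega^{-3/4}\gtrsim\rho^2 .$$

By (P), the bound (A.1) applies to $\zeta(\tau)$ on a subinterval of $[-1,1]$ of length $\asymp1$. By Lemma 3.1, the $p$th derivative of $F(\zeta(\tau))$ is $O(K(K\rho)^p)=O(1)$. Lagrange interpolation at $p$ equally spaced points of the subinterval now gives $|F(\zeta_0)|\lesssim\omega^{2\eta}$. Finally,
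$$|F(\nu)|\lesssim\omega^{2\eta}+K^2|h(\nu)|\lesssim\omega^{4\eta}K^2|h(\nu)|,$$
because $K^2|h(\nu)|\gtrsim\omega^{-2\eta}$. ∎

## Appendix B. Proof of Lemma 4.1

Put $a_i=n_i^2-\tilde n_i^2$. Then $|a_i|\lesssim XY$, and the $a_i$ are not all zero.

Let $d=2$. Given $a_1$, there are $O(1+E)$ possible values of $a_2$. By the divisor bound, a nonzero $a_i$ determines $(n_i,\tilde n_i)$ up to $X^{o(1)}$ choices. So the pairs with $a_1a_2\ne0$ number at most $X^{1+o(1)}Y(1+E)$. If one $a_i$ vanishes, there are $O(X)$ choices for that coordinate and $O(1+E)$ values of the other difference. These pairs satisfy the same bound.

Let $d\ge3$ and suppose that $a_i\neq0$. Varying $\ell_i$ alone shows that the event $|\lambda_n^2-\lambda_{\tilde n}^2|\le E$ has probability $O(E/|a_i|)$. The sum of $1/|a_i|$ over $n_i\ne\tilde n_i$ is $O(\log^2X)$. Each of the other $d-1$ coordinates has $O(XY)$ choices. Summing over $i$ proves the lemma. ∎

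## Appendix C. Proof of Lemma 4.2

We construct smoothed counts $S$ that satisfy
$$\mathbb E|S-S_0|^2\le X^{o(1)}\bar{\mathcal N},\qquad S_0\asymp\bar{\mathcal N}. \tag{C.1}$$
One choice of cutoffs gives $S\le\mathcal N_Q^\pm$, and another gives $S\ge\mathcal N_Q^0$. The lemma then follows from Chebyshev's inequality and the triangle inequality. Below, $r$ is an arbitrarily large fixed number.

**The case $d\ge3$.** Fix $\omega$. As parameters we use $\alpha_i=\ell_d^2/\ell_i^2$ for $i<d$ and $\alpha_d=\ell_d^2/\pi^2$. Their density is bounded by a fixed smooth weight, supported in a small neighborhood of their range. Put
$$g_{n'}=\Big(\alpha_d\omega^2-\sum_{i<d}\alpha_in_i^2\Big)^{1/2}\asymp X .$$
Then $\lambda_n^2-\omega^2=(n_d^2-g_{n'}^2)/\alpha_d$. So $\lambda_n-\omega$ equals $n_d-g_{n'}$ times a factor that lies between two positive constants. If $C_0$ is large enough, both comparisons can be made with sums
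$$S=\sum_{n'\in Q}\sum_{n_d\in\mathbb Z}\psi\Big(\frac{n_d-g_{n'}}b\Big),$$
where $\psi\in C_c^\infty$ is fixed, nonnegative and nonzero.

Poisson summation in $n_d$ gives
$$S=S_0+\sum_{n'\in Q}\sum_{m\ne0}c_me^{2\pi img_{n'}},\qquad S_0\asymp\bar{\mathcal N},\qquad\sum_{m\ne0}|c_m|^2\lesssim b.$$
Consider two terms of this sum. Write $g=g_{n'}$ and $\tilde g=g_{\tilde n'}$, and put
$$\Psi=mg-\tilde m\tilde g,\qquad\Theta=X|m-\tilde m|+|m||n'-\tilde n'|.$$
Since $\Psi=m(g-\tilde g)+(m-\tilde m)\tilde g$, all derivatives of $\Psi$ in the parameters are $O(\Theta)$.

We claim that $G:=|\nabla_\alpha\Psi|\gtrsim\Theta$. Put $u=m/g$ and $\tilde u=\tilde m/\tilde g$. The derivative in $\alpha_d$ gives $|u-\tilde u|\lesssim G/X^2$. The derivative in $\alpha_i$ then gives
$$|m||n_i-\tilde n_i|\asymp|u||n_i^2-\tilde n_i^2|\lesssim G.$$
Finally, $m-\tilde m=u(g-\tilde g)+(u-\tilde u)\tilde g$ and $|g-\tilde g|\lesssim|n'-\tilde n'|$. Hence $X|m-\tilde m|\lesssim G$, which proves the claim.

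Repeated integration by parts bounds the weighted integral of $e^{2\pi i\Psi}$ by
$$C_r(1+|m-\tilde m|+|n'-\tilde n'|)^{-r}.$$
Schur's test now gives $\mathbb E|S-S_0|^2\lesssim Y^{d-1}b$, which is (C.1).

**The case $d=2$.** Here we take
$$S=\sum_{n\in\mathbb Z^2,\ n_2>0}\chi\Big(\frac{k_1(n)-z}Y\Big)\,\psi\Big(\frac{|k(n)|-\omega}b\Big).$$
The smooth nonnegative cutoff $\chi$ is adapted to $Q$, from inside or outside, and $X\lesssim k_1\le X/3$ on its support. By Poisson summation, $S$ is a constant multiple of $\sum_yI_y$. Here $y$ runs over $2\ell_1\mathbb Z\times2\ell_2\mathbb Z$, $\theta_y$ is its polar angle, and
$$I_y=\int\psi\Big(\frac{\lambda-\omega}b\Big)\lambda\int_0^\pi\chi\Big(\frac{\lambda\cos\theta-z}Y\Big)e^{-i\lambda|y|\cos(\theta-\theta_y)}\,d\theta\,d\lambda .$$
The term $y=0$ gives $S_0\asymp Yb$.

For $y\ne0$ we use stationary phase [11, Theorem 7.7.5]. After $r$ terms, the error is $O((\lambda|y|)^{-r})$ times the $C^{2r}$ norm of the amplitude. Each derivative in $\theta$ costs a factor $X/Y$, and $(X/Y)^2\le X^{4/5}$. So, up to an error smaller than any power of $X|y|$, the inner integral equals
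$$(X|y|)^{-1/2}\sum_\pm e^{\pm i\lambda|y|}a_{\pm,y}(\lambda).$$
The functions $a_{\pm,y}$ are finite sums of derivatives of the amplitude at the critical points. Each is therefore supported in an interval of length $O(Y)$, and its $m$th derivative is $O(Y^{-m})$.

Integrating in $\lambda$ and using $b\le Y$, we obtain, up to negligible errors,
$$I_y=bX^{1/2}|y|^{-1/2}\sum_\pm e^{\pm i\omega|y|}c_{\pm,y}(\omega),\qquad|\partial_\omega^mc_{\pm,y}|\le C_{m,r}Y^{-m}(1+b|y|)^{-r}.$$
The functions $c_{\pm,y}$ are again supported in intervals of length $O(Y)$.

We treat the two signs separately, majorize the density of $\omega$ by a smooth weight, and integrate by parts. This gives
$$\mathbb E|S-S_0|^2\lesssim1+b^2Y\sum_{y,\tilde y\ne0}\frac{(1+b|y|)^{-r}\big(1+Y\big||y|-|\tilde y|\big|\big)^{-r}}{(|y||\tilde y|)^{1/2}} .$$

Fix a small $\epsilon>0$. Only pairs with $|y|\le X^\epsilon/b$ and $\big||y|-|\tilde y|\big|\le X^\epsilon/Y$ contribute more than a negligible amount. Since $Yb\ge1$, these pairs satisfy $\big||y|^2-|\tilde y|^2\big|\lesssim X^{2\epsilon}$.

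Apply the divisor argument of Appendix B to the dual lattice, and add the pairs whose coordinates agree up to sign. This shows that $O(X^{3\epsilon}R^2)$ such pairs have $|y|\asymp R$. Summing over dyadic $R\lesssim X^\epsilon/b$, we conclude that
$$\mathbb E|S-S_0|^2\lesssim X^{4\epsilon}Yb .$$
Since $\epsilon$ is arbitrary, this is (C.1). ∎
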